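# THE MEMORY THAT A QUADRATICALLY EXACT SECANT EQUATION NEEDS FOR GLOBAL CONVERGENCE OF THE DAI–LIAO METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Dai–Liao method converges for nonconvex functions because of a shift that makes its secant equation incorrect even for quadratics. We ask whether the shift can be replaced by a correction that vanishes whenever the last $m$ steps agree with a strictly convex quadratic. We consider the untruncated method in $n\ge3$ variables, with Wolfe steps (Armijo constant below $1/2$), sufficient descent, and a prescribed bounded sequence of Dai–Liao parameters. For smooth functions with bounded level sets, the least such $m$ is shown to lie between $2n-3$ and $2n-1$. The lower bound comes from a run whose gradients stay away from zero although every $2n-4$ consecutive steps agree with a strictly convex quadratic. If the line search is asymptotically exact, then $m=2$ suffices.

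## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function to be minimized. A conjugate gradient (CG) method for this problem has the form

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\quad d_0=-g_0,\quad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$. The steplength $\alpha_k>0$ is required to satisfy the Wolfe conditions

$$f_{k+1}-f_k\le\delta g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.2}$$

with $0<\delta<\sigma<1$. In the strong Wolfe conditions, the second inequality is replaced by $|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|$.

Given a secant equation $B_{k+1}s_k=z_k$ for a Hessian approximation $B_{k+1}$, the approach of Dai and Liao ([3]) (DL) imposes the conjugacy condition $d_{k+1}^Tz_k=-t_kg_{k+1}^Ts_k$ with $t_k\ge0$. This gives

$$\beta_k=\frac{g_{k+1}^Tz_k-t_kg_{k+1}^Ts_k}{d_k^Tz_k}. \tag{1.3}$$

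The original choice is $z_k=y_k$, which for $t_k=0$ is the Hestenes–Stiefel (HS) method.

Two kinds of corrections to $y_k$ have been studied. Zhang et al. ([16]) and Wei et al. ([14]) improved the accuracy of the secant equation by means of the quantity

$$\theta_k=2(f_k-f_{k+1})+s_k^T(g_k+g_{k+1}).$$

Yabe and Takano ([15]) and Li et al. ([8]) used these equations in (1.3), and they truncated the CG parameter to obtain convergence for general functions. Li and Fukushima ([7]) instead added a positive multiple of $s_k$, and Zhou and Zhang ([17]) showed that this shift gives convergence without truncation. Arazm, Babaie–Kafaki and Ghanbari ([1]) combined the two corrections in

$$z_k=y_k+\xi\frac{\max\{\theta_k,0\}}{\|s_k\|^2}s_k+C\|g_k\|^rs_k, \tag{1.4}$$

where $\xi,C,r\ge0$. Their Theorem 3.2 assumes a bounded level set, a Lipschitz gradient, Wolfe steps, bounded $t_k$, $C>0$, and the sufficient descent condition

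$$g_k^Td_k\le-\varrho\|g_k\|^2,\quad k\ge0, \tag{1.5}$$

for some $\varrho>0$. Its conclusion is

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.6}$$

The two corrections in (1.4) differ in an important way. The first vanishes for quadratics, for which $y_k$ is already the exact Hessian–vector product. The second never vanishes, and it is the one on which the convergence proof rests. So it is natural to ask whether a correction of the first kind, perhaps using the values and gradients of many earlier iterates, could give (1.6) by itself.

The closest earlier results are counterexamples for unmodified methods. Powell ([13]) showed that the Polak–Ribière method can cycle near nonstationary points with exact line searches, in which case it coincides with the DL method. Related examples, mainly for the BFGS method, are due to Dai ([2]) and Mascarenhas ([10, 11]). Recently, Diao ([4]) obtained failure of the HS and BFGS methods for all Wolfe constants, on a function with unbounded level sets. These examples are not required to agree with a convex quadratic over several steps, so they leave open whether a correction with memory could repair the method. We know of no earlier lower bound on that memory.

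Here, we determine the memory up to an additive constant. Let $n\ge3$ and $\delta<1/2$, and let $\{t_k\}$ be bounded and given in advance. We show that no correction which vanishes whenever the last $2n-4$ steps look quadratic can replace the shift in the theorem of [1], while one based on the last $2n-1$ steps can. The threshold is about twice the number of independent steps that determine a quadratic function.

Section 2 defines the class of secant equations. Section 3 proves the convergence results, and Section 4 constructs the nonconvergent example. Section 5 contains the conclusions.

## 2. Quadratically exact secant equations

DEFINITION 2.1. The steps $i,\dots,k$ are *quadratic* if some strictly convex quadratic function has the same values and gradients as $f$ at $x_i,\dots,x_{k+1}$. A rule for choosing $z_k$ is *$m$-exact* if it returns $z_k=y_k$ whenever the last $m$ steps are quadratic. If fewer than $m$ steps have been taken, then all of them are meant.

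Equivalently, the steps $i,\dots,k$ are quadratic if there is a symmetric positive definite matrix $A$ such that

$$As_j=y_j,\qquad\theta_j=0,\qquad j=i,\dots,k. \tag{2.1}$$

Nothing is assumed about what an $m$-exact rule does in other cases. In particular, a formula is $m$-exact if it uses only the points, values and gradients of the last $m$ steps and is correct for data from strictly convex quadratics. The equations of [14, 16] are $1$-exact for every choice of their vector parameter, and so is (1.4) with $C=0$. An $m$-exact rule is also $(m+1)$-exact.

For the upper bounds, we use the following $m$-exact rule:

$$z_k=\begin{cases}y_k,&\text{if the last $m$ steps are quadratic},\\ \text{the vector (1.4) with $C>0$},&\text{otherwise}.\end{cases} \tag{2.2}$$

This rule involves an exact test. It serves to locate the threshold and is not proposed for computation.

## 3. Global convergence

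We use the same assumptions as [1].

ASSUMPTION A1. The set $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded.

ASSUMPTION A2. On an open convex set containing $\mathcal L$, the gradient of $f$ exists and is Lipschitz continuous with constant $L$.

Let $\gamma$ be a bound for $\|\nabla f\|$ on $\mathcal L$. All runs are assumed to be infinite, with $g_k\ne0$. We need Zoutendijk's lemma.

LEMMA 3.1 ([12, Theorem 3.2]). *Under Assumptions A1 and A2, if the $d_k$ are descent directions and (1.2) holds, then $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$.*

The next lemma is essentially the argument of [1, 17].

LEMMA 3.2. *Suppose that Assumptions A1 and A2 hold. Consider the method (1.1), (1.3), (2.2) with $0\le t_k\le M$, and suppose that (1.2) and (1.5) hold. If $\inf_k\|g_k\|>0$, then*

$$\|d_k\|\to\infty,\qquad \frac{s_k^Tz_k}{\|s_k\|^2}\to0,$$

*and for all large $k$ the last $m$ steps are quadratic and $z_k=y_k$.*

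PROOF. The first limit follows from Lemma 3.1 and (1.5). Put $a_k=s_k^Tz_k/\|s_k\|^2$. The vector $z_k-y_k$ is a nonnegative multiple of $s_k$, and $s_k^Ty_k>0$ by (1.2). Hence $\|z_k\|\le(L+a_k)\|s_k\|$, and (1.3) gives

$$\|d_{k+1}\|\le\gamma\Big(2+\frac{L+M}{a_k}\Big).$$

So $a_k\to0$. In the second case of (2.2) we have $a_k\ge C\|g_k\|^r$, so this case occurs only finitely often. $\square$

THEOREM 3.3. *Let $n\ge2$ and suppose that Assumptions A1 and A2 hold. Consider the method (1.1), (1.3), (2.2) with $m=2n-1$ and $0\le t_k\le M$. If (1.2) and (1.5) hold, then (1.6) holds.*

PROOF. Suppose that $\inf_k\|g_k\|>0$. By Lemma 3.2, for every large $k$ there is a positive definite matrix $A_k$ with $A_ks_j=y_j$ for $k-2n+2\le j\le k$.

If $d_{j+1}$ is parallel to $d_j$, then it is also parallel to $g_{j+1}$, and the corresponding term in Lemma 3.1 equals $\|g_{j+1}\|^2$. Hence consecutive directions are linearly independent from some index on.

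Fix a large $k$. The $n+1$ vectors $d_{k-n},\dots,d_k$ satisfy a nontrivial linear relation. Let $l$ be the last index with a nonzero coefficient. Since $d_{k-n}$ and $d_{k-n+1}$ are independent, $l\ge k-n+2$. From (1.1), for $k-2n+2\le j\le k$ we have

$$\alpha_jA_kd_j=y_j=-d_{j+1}+(1+\beta_j)d_j-\beta_{j-1}d_{j-1}.$$

Thus, multiplying a relation by $A_k$ produces a new relation. Its last index is larger by exactly one, and its first index is smaller by at most one. After $k-l\le n-2$ multiplications we obtain

$$s_k\in\operatorname{span}\{s_{k-2n+2},\dots,s_{k-1}\}.$$

Applying $A_k$ once more shows that $y_k$ is the same linear combination of $y_{k-2n+2},\dots,y_{k-1}$.

Now fix a large $k_0$. By induction, $y_k=A_{k_0}s_k$ for all $k\ge k_0$. So $s_k^Ty_k/\|s_k\|^2$ is at least the smallest eigenvalue of $A_{k_0}$, which contradicts Lemma 3.2. $\square$

Much less memory is needed when the line search becomes exact in the limit.

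THEOREM 3.4. *Theorem 3.3 remains true with $m=2$ if, in addition, $g_{k+1}^Td_k/g_k^Td_k\to0$.*

PROOF. Suppose that $\inf_k\|g_k\|>0$, and let $k$ be large. By Lemma 3.2, we have $z_k=y_k$, $s_{k-1}^Ty_k=s_k^Ty_{k-1}$, and $\alpha_k=\|s_k\|/\|d_k\|\to0$. The numerator of (1.3) is bounded and $g_{k+1}^Td_k/d_k^Ty_k\to0$, so $\beta_kg_{k+1}^Td_k\to0$. Therefore $g_k^Td_k=-\|g_k\|^2+o(1)$ and $g_{k+1}^Td_k\to0$.

The symmetry relation and the conjugacy condition give $d_{k-1}^Ty_k=-\alpha_kt_{k-1}g_k^Td_{k-1}$. Consequently,

$$g_{k+1}^Tg_k=-g_{k+1}^Td_k+(1-\alpha_kt_{k-1})\beta_{k-1}g_k^Td_{k-1}\to0.$$

It follows that $\beta_k>0$ for large $k$. It also follows that $\|y_k\|$, and hence $\|s_k\|$, is bounded away from zero for large $k$.

We finish with an argument of Gilbert and Nocedal ([6]). Since $\beta_k>0$,

$$\Big\|\frac{d_{k+1}}{\|d_{k+1}\|}-\frac{d_k}{\|d_k\|}\Big\|\le\frac{2\|g_{k+1}\|}{\|d_{k+1}\|}\to0.$$

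So there are arbitrarily long stretches of steps that point in nearly the same direction and whose lengths are bounded below. This contradicts Assumption A1. $\square$

## 4. A nonconvergent example

THEOREM 4.1. *Let $n\ge3$, $0<\delta<1/2$ and $\delta<\sigma<1$, and let a sequence $t_k\in[0,M]$ be given. There exist a function $f\in C^\infty(\mathbb R^n)$, equal to $\|x\|^2$ outside a ball, a point $x_0$, and steplengths $\alpha_k>0$, such that the method (1.1), (1.3) with $z_k=y_k$ has the following properties:*

*(a) the strong Wolfe conditions hold, and (1.5) holds with $\varrho=1/2$;*

*(b) any $2n-4$ consecutive steps are quadratic;*

*(c) $\inf_k\|g_k\|>0$.*

The run is divided into passes. In each pass the method works on one quadratic, and its gradients follow a Lanczos basis. At the end of the pass it narrowly misses the minimizer, turns around, and follows almost the same basis backwards. An end of the basis is revisited only after about $2n$ steps, and by then the quadratic may be changed at that end. We use these changes to restore the size of the gradient.

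As in [13], the iterates approach finitely many collinear points. The rescaling of coordinates is in the spirit of [2, 10]. The final interpolation by local corrections is a standard device; see, e.g., [9].

Throughout this section we fix

$$0<\kappa\le\tfrac14\ \text{ with }\ 2\kappa\le\min\{\sigma,1-2\delta\},\qquad\omega=\frac{\kappa}{1+\kappa}.$$

A *chain of length $p\ge1$* consists of a unit vector $e$, positive numbers $h,\ell_0,\dots,\ell_p$, and nonzero vectors $G_1,\dots,G_p$ that are orthogonal to each other and to $e$. Put

$$G_0=-he,\quad G_{p+1}=0,\quad b_j=\|G_j\|,\quad E_j=\operatorname{span}\{G_0,\dots,G_j\}.$$

We call $(b,\ell)=(b_1,\dots,b_p,\ell_0,\dots,\ell_p)$ the *parameters* of the chain. For $0\le j\le p$, let

$$u_j=-h\sum_{i=0}^j\frac{G_i}{b_i^2},\qquad w_j=G_{j+1}-G_j.$$

The *matrix of the chain* is the positive definite matrix $A$ that equals $\sum_{j=0}^pw_jw_j^T/(h\ell_j)$ on $E_p$ and the identity on $E_p^\perp$. The product $u_i^Tw_j$ equals $h$ for $i=j$ and zero otherwise, so

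$$Au_j=w_j/\ell_j. \tag{4.1}$$

Hence $AE_j\subseteq E_{j+1}$. Moreover, the restriction of $A$ to $E_j$ depends only on $G_0,\dots,G_{j+1}$ and $\ell_0,\dots,\ell_j$.

Conversely, let $A$ be positive definite and equal to the identity on $E^\perp$, where $\dim E=p+1$. Take a unit vector $e\in E$ and $h>0$. Starting from $u_0=e$ and $G_0=-he$, the recursion

$$\ell_j=\frac h{u_j^TAu_j},\qquad G_{j+1}=G_j+\ell_jAu_j,\qquad u_{j+1}=u_j-\frac{hG_{j+1}}{\|G_{j+1}\|^2} \tag{4.2}$$

is the linear CG method with rescaled directions. Its gradients are orthogonal and its directions are conjugate ([12, Section 5.1]). So, if $G_1,\dots,G_p$ are nonzero, then (4.2) produces a chain whose matrix is $A$.

We say that the method is *ready* for a chain if:

- its last step $s$ is a nonzero multiple of $e$;
- the corresponding change of the gradient is $As$;
- the current gradient is $G_1+\omega he$.

From such a state we take $p$ steps on a quadratic with Hessian $A$, and we number them locally by $j=1,\dots,p$. Starting from $v_0=e$ and $g_1=G_1+\omega he$, write

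$$v_j=v_{j-1}-hc_jg_j,\quad d_j=\frac{v_j}{hc_j},\quad s_j=\lambda_jv_j,\quad g_{j+1}=g_j+\lambda_jAv_j. \tag{4.3}$$

Then $d_j+g_j$ is a multiple of the previous direction. So $d_j$ is the DL direction exactly when

$$d_j^TAv_{j-1}=-\tau_jg_j^Tv_{j-1},$$

where $\tau_j\in[0,M]$ is the DL parameter in use at that moment. The steplength is $h c_j\lambda_j$.

To study small $h$, we use coordinates in the basis $e,G_1/b_1,\dots,G_p/b_p$ and rescale them.

- For the directions $u_j$ and $v_j$, a hat means that the last $p$ coordinates are divided by $h$.
- For $G_j$, $w_j$ and $g_j$, a hat means that the first coordinate is divided by $h$.

Put $\Pi=\operatorname{diag}(h^2,1,\dots,1)$ and $\Pi'=\operatorname{diag}(1,h^2,\dots,h^2)$. Then

$$v^Tg=h\,\hat v^T\hat g,\qquad\|g\|^2=\hat g^T\Pi\hat g,\qquad\|v\|^2=\hat v^T\Pi'\hat v.$$

The vectors $\hat u_j,\hat G_j,\hat w_j$ and the matrix $\hat A=\sum_j\hat w_j\hat w_j^T/\ell_j$ do not depend on $h$. The DL steps (4.3) become

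$$\hat v_j=\hat v_{j-1}-c_j\Pi\hat g_j,\qquad \hat g_{j+1}=\hat g_j+\lambda_j\hat A\hat v_j,\qquad c_j=\frac{\hat v_{j-1}^T\hat A\hat v_{j-1}}{\hat g_j^T\Pi\hat A\hat v_{j-1}-h\tau_j\hat g_j^T\hat v_{j-1}}. \tag{4.4}$$

This recursion also makes sense for $h=0$. For $h=0$ and $\lambda_j=\ell_j$, induction with (4.1) gives

$$\hat v_j=\hat u_j,\qquad c_j=b_j^{-2},\qquad\hat g_j=\hat G_j+\omega\hat u_0, \tag{4.5}$$

where $\hat u_0=(1,0,\dots,0)^T=-\hat G_0$. The last formula holds up to $j=p+1$.

We call $(b,\ell)$ *regular* if, at $h=0$ and $\lambda_j=\ell_j$, the Jacobian of the last $p$ coordinates of $\hat g_{p+1}$ with respect to $(\lambda_1,\dots,\lambda_p)$ is nonsingular.

LEMMA 4.2. *All positive parameters $(b,\ell)$ outside the zero set of some nonzero polynomial are regular.*

PROOF. Let $h=0$ and write $\lambda_j=\vartheta_j\ell_j$. Since $\hat A$ is tridiagonal, $\hat v_j=\sum_{i\le j}a_{ji}\hat u_i$ for some coefficients $a_{ji}$. Hence

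$$\ell_j\hat A\hat v_j=\sum_{i\le j}\frac{\ell_j}{\ell_i}a_{ji}\hat w_i.$$

Multiply the numerator and the denominator of $c_j$ by $\ell_{j-1}$. Then (4.4) depends on $\ell$ only through products of the ratios $\mu_i=\ell_i/\ell_{i-1}$. At $\vartheta_1=\dots=\vartheta_p=1$ the denominators equal $b_j^2$, for all values of $\mu$. So the Jacobian with respect to $\vartheta$ at this point is polynomial in $\mu$ and rational in $b$.

Setting all $\mu_i$ formally equal to zero gives

$$\hat g_{p+1}=\hat g_1+\sum_{j=1}^p\vartheta_ja_{jj}\hat w_j.$$

Here $a_{jj}$ depends only on $\vartheta_1,\dots,\vartheta_{j-1}$, and it equals $1$ at the point considered. The vectors $\hat w_1,\dots,\hat w_p$ form a basis of the space of the last $p$ coordinates. In this basis the Jacobian is triangular with unit diagonal. Its determinant is therefore a nonzero rational function of $(b,\ell)$. $\square$

The next lemma describes one pass.

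LEMMA 4.3. *Fix regular parameters. Consider a chain whose parameters are sufficiently close to them and whose $h$ is sufficiently small. A method that is ready for this chain can take $p$ DL steps with positive steplengths and $y_j=As_j$, such that the following hold.*

*(i) For $1\le j\le p$,*
$$g_j=G_j+O(h),\quad g_j^Ts_j=O(h),\quad g_j^Td_j\le-\tfrac12\|g_j\|^2,\quad |g_{j+1}^Ts_j|\le2\kappa|g_j^Ts_j|.$$
*Also, $s_j=\ell_je+O(h)$ for $j<p$, and $s_p=(1-\kappa)\ell_pe+O(h)$.*

*(ii) Afterwards, the method is ready for a second chain of length $p$, marked by primes. This chain has the same matrix $A$ and $E_p'=E_p$, and*
$$e'=-e+O(h),\quad h'=\kappa h+O(h^2),\quad G_j'=\kappa G_{p+1-j}+O(h),\quad\ell_j'=\kappa\ell_{p-j}+O(h).$$

*(iii) We have $s_j\in E_j$ for $1\le j\le p$, and $s_{p-j}\in E_j'$ for $0\le j<p$.*

*The constants in $O(\cdot)$ depend only on the fixed parameters, $\kappa$ and $M$.*

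PROOF. We first aim at a point of the last search line where the gradient is parallel to that line. Consider the $p+1$ equations

$$\hat g_{p+1}=\zeta\,\Pi'\hat v_p$$

in the unknowns $\lambda_1,\dots,\lambda_p,\zeta$. For $h=0$, the right-hand side is $\zeta\hat u_0$ for all $\lambda$. By (4.5), a solution is then $\lambda_j=\ell_j$, $\zeta=\omega$, and regularity makes the Jacobian nonsingular there.

The implicit function theorem gives a solution that is smooth in $(b,\ell)$, $h$ and the products $h\tau_j$. By local uniqueness, it is the explicit solution above whenever $h$ and these products vanish. Hence all the scaled quantities differ from their values at $h=0$ by $O(h)$.

We use the values $\lambda_1,\dots,\lambda_{p-1}$ of this solution and denote its $p$-th value by $\bar\lambda$. In the original coordinates, the equations say that

$$g_p+\bar\lambda Av_p=\zeta hv_p=-(1-\omega)h'e',\quad\text{where}\quad e'=-\frac{v_p}{\|v_p\|},\quad h'=\frac{\zeta h\|v_p\|}{1-\omega}. \tag{4.6}$$

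Now run (4.2) from $e'$ and $h'$, keeping the scaled coordinates of the first chain. Put $\chi=h'/h$. The initial vectors are $\hat u_0'=-\hat v_p/\|v_p\|$ and $\hat G_0'=\chi\Pi'\hat v_p/\|v_p\|$, and the recursion reads

$$\ell_j'=\frac{\chi}{\hat u_j'^T\hat A\hat u_j'},\qquad\hat G_{j+1}'=\hat G_j'+\ell_j'\hat A\hat u_j',\qquad\hat u_{j+1}'=\hat u_j'-\frac{\chi\Pi\hat G_{j+1}'}{\hat G_{j+1}'^T\Pi\hat G_{j+1}'}.$$

At $h=0$ we have $\chi=\omega/(1-\omega)=\kappa$, and induction gives

$$\hat u_j'=-\hat u_{p-j},\qquad\ell_j'=\kappa\ell_{p-j},\qquad\hat G_j'=\kappa(\hat G_{p+1-j}-\hat G_0),\qquad0\le j\le p.$$

All the denominators are nonzero, so these quantities are smooth near $h=0$. Thus, for small $h>0$ we obtain a chain with matrix $A$ that satisfies the estimates in (ii).

As the actual last step we take $s_p=\bar\lambda v_p+\ell_0'e'$. This corresponds to $\lambda_p=(1-\kappa)\ell_p+O(h)>0$. By (4.6) and (4.2),

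$$g_{p+1}=-(1-\omega)h'e'+\ell_0'Ae'=G_1'+\omega h'e'.$$

So the method is ready for the second chain, and (ii) is proved.

At $h=0$ we have $\hat g_j^T\hat v_j=\omega-1$. The product $\hat g_{j+1}^T\hat v_j$ equals $\omega$ for $j<p$, and it equals $\omega-\kappa=-\kappa\omega$ for $j=p$. Hence the ratio of the slopes is at most $\kappa+O(h)$ in absolute value. Also,

$$g_j^Td_j=\hat g_j^T\hat v_j/c_j=-(1-\omega)b_j^2+O(h).$$

Together with (4.5) and $\omega\le1/5$, these facts give (i).

Finally, (4.3) and $AE_j\subseteq E_{j+1}$ show by induction that $g_j,v_j\in E_j$. In the other direction, $v_p\in E_0'$ and $g_{p+1}\in E_1'$. Reading (4.3) backwards then gives $g_{p+1-j},v_{p-j}\in E_j'$ for $j\ge1$. This proves (iii). $\square$

PROOF OF THEOREM 4.1. Put $q=n-2$ and $N=q+1$.

*Step 1: target parameters.* Attach a positive number $b^{(a)}$ to each *site* $a=0,1,\dots$, and a positive number $\ell^{(a)}$ to the edge between the sites $a$ and $a+1$. We require

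$$b^{(a+N)}=\kappa^{-2N}b^{(a)},\qquad\ell^{(a+N)}=\kappa^{-2N}\ell^{(a)}.$$

Let $X_\nu^*$, $\nu\ge0$, be positive numbers with period $2N$. For a small $\varepsilon>0$, put $X_\nu=X_\nu^*+\varepsilon/(\nu+1)$.

Pass $2a$ will visit the sites $a,a+1,\dots,a+q$, so it has $p=q+1$. Pass $2a+1$ will visit $a+q,\dots,a+1$, so it has $p=q$. The *target parameters* of pass $\nu$ are as follows.

- The numbers $b_1,\dots,b_p$ are $\kappa^\nu$ times the numbers of its sites, in the order of visit.
- The numbers $\ell_1,\dots,\ell_{p-1}$ are $\kappa^\nu$ times the numbers of the edges between these sites.
- The number $\ell_p$ is defined by $\ell_1+\dots+\ell_{p-1}+(1-\kappa)\ell_p=X_\nu+X_{\nu+1}$.
- The number $\ell_0$ is $\kappa$ times the last target $\ell_p$ of pass $\nu-1$. For $\nu=0$, we use the value that $\ell_0$ has in pass $2N$ when $\varepsilon=0$.

Number the steps of all the passes consecutively by $k=1,2,\dots$. If step $k$ is the $j$-th step of pass $\nu$, define

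$$T_k=(-1)^\nu(\ell_1+\dots+\ell_{j-1}-X_\nu).$$

Also put $T_0=T_1-\ell_0$, with $\ell_0$ from pass $0$. In estimates, step $0$ is counted with pass $0$. Let $T_k^*$ be the value of $T_k$ for $\varepsilon=0$.

For $\varepsilon=0$, the targets and the $T_k^*$, $k\ge1$, repeat after $2N$ passes. They are linear functions of the $4N$ free numbers

$$b^{(0)},\dots,b^{(q)},\qquad\ell^{(0)},\dots,\ell^{(q)},\qquad X_0^*,\dots,X_{2N-1}^*.$$

The targets of any one pass are linearly independent functions. Indeed, its sites are distinct modulo $N$, only $\ell_0$ involves $X_{\nu-1}^*$, and only $\ell_p$ involves $X_{\nu+1}^*$ (indices modulo $2N$). Moreover, $T_0^*$ and the $T_k^*$ of one period are pairwise different linear functions.

All the targets are positive when the $X_\nu^*$ are large. So, by Lemma 4.2, we can fix the free numbers such that the targets for $\varepsilon=0$ are positive and regular, and these values $T_k^*$ are distinct.

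Next, fix $\varepsilon>0$ so small that the targets lie well inside the neighborhoods of Lemma 4.3 and distinct values $T_k^*$ differ by more than $5\varepsilon$. Since $T_k=T_k^*-(-1)^\nu\varepsilon/(\nu+1)$, for $k$ in pass $\nu$ and $l>k$ we have

$$|T_k-T_l|\ge\frac{\varepsilon}{(\nu+1)(\nu+2)}. \tag{4.7}$$

*Step 2: the run.* Let $e^0,\varphi_0^0,\dots,\varphi_q^0$ be an orthonormal basis of $\mathbb R^n$. The chain of pass $0$ has $e=e^0$, a small $h=h_0$, and the target parameters. The vector of its site $a$ points along $\varphi_a^0$.

Put $g_0=-(1-\omega)h_0e^0$, $d_0=-g_0$, $s_0=\ell_0e^0$, and $y_0=As_0$. Then $g_1=G_1+\omega h_0e^0$, so the method is ready for this chain. Also, $|g_1^Ts_0|=\kappa|g_0^Ts_0|$.

We perform pass $\nu$ by Lemma 4.3. To form the next chain, we keep

$$e',\quad h',\quad G_1',\dots,G_q',\quad\ell_0',\dots,\ell_{q-1}' \tag{4.8}$$

from the primed chain and complete it as follows.

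- If $\nu$ is even, we discard $G_{q+1}'$ and give $\ell_q$ its target value.
- If $\nu$ is odd, we append a vector $G_{q+1}$ of the target length, in the direction discarded one pass earlier. This direction is orthogonal to $E_q'=E_q$. We give $\ell_q$ and $\ell_{q+1}$ their target values.

The old and the new matrices agree on $E_{q-1}'$. In particular, the method is ready for the new chain.

Each pass thus has an orthonormal basis $e^\nu,\varphi_0^\nu,\dots,\varphi_q^\nu$, in which the vector of site $a$ points along $\varphi^\nu_{a\bmod N}$. One basis vector is unused in the odd passes. By Lemma 4.3(ii),

$$h_{\nu+1}\le h_\nu/2,\qquad e^{\nu+1}=-e^\nu+O(h_\nu),\qquad\varphi_i^{\nu+1}=\varphi_i^\nu+O(h_\nu).$$

Let $\Delta_\nu$ be the largest deviation of the parameters of pass $\nu$ from their targets, and put $\eta_\nu=2^{-\nu}h_0$. The targets of the retained parameters are exactly $\kappa$ times the corresponding targets of the previous pass. So $\Delta_0=0$ and $\Delta_{\nu+1}\le\kappa\Delta_\nu+K\eta_\nu$, with $K$ independent of $\nu$ and $h_0$. Since $\kappa\le1/4$, induction gives $\Delta_\nu\le4K\eta_\nu$. Hence, for small $h_0$, Lemma 4.3 applies to every pass.

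The vectors $(-1)^\nu e^\nu$ and $\varphi_i^\nu$ converge, with errors $O(\eta_\nu)$, to an orthonormal basis $\bar e,\bar\varphi_0,\dots,\bar\varphi_q$. By Lemma 4.3(i), for step $k\ge1$ in pass $\nu$,

$$g_k=G_k^*+O(\eta_\nu),\qquad s_k=(T_{k+1}-T_k)\bar e+O(\eta_\nu). \tag{4.9}$$

Here $G_k^*=\kappa^\nu b^{(a)}\bar\varphi_{a\bmod N}$, where $a$ is the site at which step $k$ starts. The second estimate also holds for $k=0$.

The sequence $G_k^*$ has the same period as $T_k^*$, and its members are nonzero and orthogonal to $\bar e$. Since also $g_0\ne0$, property (c) holds for small $h_0$.

Define

$$x_k=T_k\bar e-\sum_{j\ge k}\big(s_j-(T_{j+1}-T_j)\bar e\big),\qquad f_k=-\frac12\sum_{j\ge k}(g_j+g_{j+1})^Ts_j.$$

Then $x_{k+1}-x_k=s_k$ and $\theta_k=0$, and

$$x_k=T_k\bar e+O(\eta_\nu),\qquad f_k=O(\eta_\nu). \tag{4.10}$$

Lemma 4.3(i) and the formulas for step $0$ give $|g_{k+1}^Ts_k|\le2\kappa|g_k^Ts_k|$ for all $k$. Hence

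$$f_{k+1}-f_k=\tfrac12(g_k+g_{k+1})^Ts_k\le\tfrac12(1-2\kappa)g_k^Ts_k\le\delta g_k^Ts_k.$$

Together with Lemma 4.3(i) and $d_0=-g_0$, this proves (a).

*Step 3: the steps are quadratic.* Let $A_\nu$ be the matrix of pass $\nu$, and let $k_\nu$ be the index of its first step. The matrices $A_\nu$ and $A_{\nu+1}$ agree on the space $E_{q-1}'$ determined by (4.8). By Lemma 4.3(iii), this space contains the last $q$ steps of pass $\nu$ and the first $q-1$ steps of pass $\nu+1$. Therefore,

$$A_\nu s_j=y_j\quad\text{for}\quad\max\{0,k_\nu-q\}\le j\le k_{\nu+1}+q-2.$$

Given $k\ge0$, choose $\nu$ with $k_\nu-q\le k<k_{\nu+1}-q$. Then all the indices $k,\dots,k+2q-1$ lie in this range. Since every $\theta_j$ vanishes and $2q=2n-4$, property (b) follows from (2.1).

*Step 4: the function.* It remains to interpolate the values $f_k$ and the gradients $g_k$ at the points $x_k$. By (4.7) and (4.10), for small $h_0$ the open balls with centers $x_k$ and radii $R_k=\varepsilon/(8(k+1)^2)$ are disjoint.

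Choose a smooth map $\Gamma:\mathbb R\to\bar e^\perp$ that equals $G_k^*$ on $[T_k^*-2\varepsilon,T_k^*+2\varepsilon]$ for each $k\ge1$. These are finitely many disjoint intervals. Put $F(x)=\Gamma(\bar e^Tx)^Tx$. For $k\ge1$ and small $h_0$, we have $F(x_k)=G_k^{*T}x_k$ and $\nabla F(x_k)=G_k^*$. So, by (4.9) and (4.10), both $f_k-F(x_k)$ and $g_k-\nabla F(x_k)$ decay geometrically in $k$.

Let $\psi$ be a smooth function that equals $1$ near the origin and is supported in the open unit ball. Define

$$\tilde f(x)=F(x)+\sum_{k\ge0}\psi\Big(\frac{x-x_k}{R_k}\Big)\Big(f_k-F(x_k)+(g_k-\nabla F(x_k))^T(x-x_k)\Big).$$

The radii decrease only polynomially, so the series converges uniformly together with its derivatives of every order. Thus $\tilde f\in C^\infty(\mathbb R^n)$, $\tilde f(x_k)=f_k$ and $\nabla\tilde f(x_k)=g_k$.

Finally, let $f=\Psi\tilde f+(1-\Psi)\|x\|^2$, where $\Psi$ is smooth, has compact support, and equals $1$ on a large ball containing the iterates in its interior. The constructed sequence is a run of the method on $f$. $\square$

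The function of Theorem 4.1 satisfies Assumptions A1 and A2. By (b), every $m$-exact rule with $m\le2n-4$ returns $z_k=y_k$ at each step of this run, and so it generates the same run. Combining this with Theorem 3.3 gives the threshold.

COROLLARY 4.4. *Let $n\ge3$, $0<\delta<1/2$ and $\delta<\sigma<1$, and let a bounded nonnegative sequence $\{t_k\}$ be given. Let $m^*$ be the least $m$ for which some $m$-exact rule guarantees (1.6) for every run of (1.1), (1.3) that satisfies Assumptions A1 and A2, (1.2) and (1.5). Then*

$$2n-3\le m^*\le2n-1.$$

*In particular, Theorem 3.2 of [1] is false with $C=0$, for every $\xi\ge0$.*

REMARK 4.5. The choice $t_k=\rho\|z_k\|^2/s_k^Tz_k$ with $\rho>1/4$ is used in [1] to guarantee descent. In our example, $\|y_k\|$ is bounded below and $s_k^Ty_k=O(h_0)$. So, for small $h_0$, the example with $t_k\equiv M$ is also an example for the capped choice $t_k=\min\{M,\rho\|z_k\|^2/s_k^Tz_k\}$. The uncapped choice is not covered by Theorem 4.1.

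## 5. Conclusions

The shift in the extended secant equation (1.4) cannot be replaced by a quadratically exact correction of limited memory. For the untruncated DL method with prescribed bounded parameters, sufficient descent and Wolfe steps with $\delta<1/2$, such a correction must look back over at least $2n-3$ steps, and $2n-1$ steps are enough. Keeping the gradients of that many steps takes storage of order $n^2$. The lower bound holds however small the Wolfe constants are, whereas two steps suffice for asymptotically exact line searches.

The steplengths in the example are admissible strong Wolfe steps, and we do not claim that a particular line search code would select them. The lower bound does not cover truncations of $\beta_k$, or multi-step equations that also replace $s_k$, such as those of [5]. It remains open which of the three possible values $m^*$ takes, and what the threshold is for the uncapped parameter of Remark 4.5.

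## References

[1] M.R. Arazm, S. Babaie–Kafaki and R. Ghanbari, *An extended Dai–Liao conjugate gradient method with global convergence for nonconvex functions*, Glas. Mat. Ser. III **52** (2017), 361–375.

[2] Y.H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim. **13** (2002), 693–701.

[3] Y.H. Dai and L.Z. Liao, *New conjugacy conditions and related nonlinear conjugate gradient methods*, Appl. Math. Optim. **43** (2001), 87–101.

[4] R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686 (2026).

[5] J.A. Ford, Y. Narushima and H. Yabe, *Multi-step nonlinear conjugate gradient methods for unconstrained minimization*, Comput. Optim. Appl. **40** (2008), 191–216.

[6] J.C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim. **2** (1992), 21–42.

[7] D.H. Li and M. Fukushima, *A modified BFGS method and its global convergence in nonconvex minimization*, J. Comput. Appl. Math. **129** (2001), 15–35.

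[8] G. Li, C. Tang and Z. Wei, *New conjugacy condition and related new conjugate gradient methods for unconstrained optimization*, J. Comput. Appl. Math. **202** (2007), 523–539.

[9] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, *On the nonconvergence of the DFP method*, arXiv:2608.21708 (2026).

[10] W.F. Mascarenhas, *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Program. **99** (2004), 49–61.

[11] W.F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, Math. Program. **147** (2014), 253–276.

[12] J. Nocedal and S.J. Wright, Numerical optimization, 2nd ed., Springer, New York, 2006.

[13] M.J.D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, in Numerical analysis (Dundee, 1983), Lecture Notes in Math. 1066, Springer, Berlin, 1984, 122–141.

[14] Z. Wei, G. Li and L. Qi, *New quasi-Newton methods for unconstrained optimization problems*, Appl. Math. Comput. **175** (2006), 1156–1188.

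[15] H. Yabe and M. Takano, *Global convergence properties of nonlinear conjugate gradient methods with modified secant condition*, Comput. Optim. Appl. **28** (2004), 203–225.

[16] J.Z. Zhang, N.Y. Deng and L.H. Chen, *New quasi-Newton equation and related methods for unconstrained optimization*, J. Optim. Theory Appl. **102** (1999), 147–167.

[17] W. Zhou and L. Zhang, *A nonlinear conjugate gradient method based on the MBFGS secant condition*, Optim. Methods Softw. **21** (2006), 707–714.
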